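\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Sharp Dual Step-Size Threshold for the ``False Penalty''
Lagrangian Method in Linearly Constrained Nonconvex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

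\begin{abstract}
Kim's false-penalty method keeps its multiplier bounded by giving it summable,
normalized steps. We ask which summable steps are compatible with convergence of
the iterates. With a fixed penalty the method can stop at an infeasible point, so
we let the penalty grow like $k^a$, $0\le a<1$, while the dual steps decay like
$k^{-p}$, $p>1$. We prove that the whole primal sequence converges to a
stationary point on every feasible definable (for instance, semialgebraic)
problem with compact domain if and only if $a>0$ and $p+2a>2$. No constraint
qualification or rank condition is needed. When $a>0$ and $p+2a\le2$, the
iterates can travel around a circle forever on a polynomial problem in five
variables that satisfies Slater's condition, although they would converge if the
multiplier were frozen. The normalization matters: if only the lengths of the
dual steps are controlled, the threshold moves to $p+\frac32a=2$.
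\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the problem
\begin{equation}\label{eq:op}
\min_{x\in\R^n}\ f(x)+h(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
in which $f$ is smooth and possibly nonconvex, $h$ is proper, closed and convex
with compact domain, $A\in\R^{m\times n}$ and $b\in\R^m$.

A central difficulty in augmented Lagrangian (AL) methods for \eqref{eq:op} is to
control the multiplier. Kim \cite{kim} does so by design. Between proximal
gradient steps on the AL with penalty $\rho$, the multiplier is updated by
\[
\mu_{k+1}=\mu_k+\delta_k\frac{\rho(Ax_k-b)}{1+\|\rho(Ax_k-b)\|^2},
\qquad \sum_k\delta_k<\infty .
\]
The sequence $\{\mu_k\}$ then converges whatever the primal iterates do. It is
claimed in \cite{kim}, for geometric $\delta_k$ and fixed $\rho$, that under the
Kurdyka--{\L}ojasiewicz (K{\L}) property the whole sequence converges to a
Karush--Kuhn--Tucker (KKT) point. This is not correct, because the limit can be
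infeasible (Example~\ref{ex:fixed}). Feasibility is easily restored by letting
the penalty grow. That leaves the question we study:

\begin{quote}
\emph{Is a multiplier that travels a finite total distance harmless to the
convergence of the primal iterates? If not, how fast must $\delta_k$ decay?}
\end{quote}

It is not harmless, and we determine the required decay exactly for power-law
schedules.

\subsection{Related Work}
Whole-sequence convergence of nonconvex AL methods is usually obtained from the
K{\L} argument of Attouch, Bolte and Svaiter \cite{abs}, after the dual
increments have been bounded by the primal ones. This step uses a surjective
linear operator in Li and Pong \cite{lipong} and in Bo\c{t} and Nguyen
\cite{bot}, and a range condition in Wang, Yin and Zeng \cite{wyz}. Bolte, Sabach
and Teboulle \cite{bst} and Hallak and Teboulle \cite{ht} use regularity and
boundedness hypotheses. The fixed-penalty method of Liu, Deng, Wang and Wen
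\cite{liu} also rests on local regularity. Zhang and Luo \cite{zl} obtain
$\mathcal O(\epsilon^{-2})$ complexity over polyhedra, and Li, Deng, Hu and Cui
\cite{ldhc} obtain $\mathcal O(\epsilon^{-5/2})$ for Lipschitz composite terms.
Such bounds concern residuals, not convergence of the iterates.

Summable dual steps combined with a growing penalty are a standard device in
complexity analysis; see Sahin et al.\ \cite{sahin}, Li et al.\ \cite{lclx} and,
for single-loop methods, Alacaoglu and Wright \cite{aw}. A typical step length is
$1/(k\log^2k)$. In those analyses the role of summability is to keep the
multiplier bounded.

The closest results are two recent K{\L} analyses of methods with a varying
parameter. Xu, Li and Pong \cite{xlp} treat a quadratic penalty proximal gradient
method, which has no multiplier update. Tao \cite{tao} proves finite length for
variable-smoothing splitting methods on definable data by means of a lifted
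potential. We also treat the parameter as an extra variable, and we claim no
novelty for that idea. Our subject is the multiplier. It depends on the history
of the run and need not be a definable function of $k$. To our knowledge, no
threshold for its effect on convergence has been identified before.

\subsection{Contributions}
Let the penalty be $\rho_k=\rho k^a$ and the dual step $\delta_k=\delta k^{-p}$,
with $0<a<1$ and $p>1$.
\begin{itemize}
\item If $p+2a>2$, the primal sequence has finite length and converges to a
stationary point of every feasible definable problem (Theorem~\ref{thm:main}). We
assume no constraint qualification and no rank condition, and a KKT multiplier
need not exist.

\item If $p+2a\le2$, there is a polynomial problem with a full-row-rank matrix
and a Slater point on which the limit points of a run fill a circle
(Theorem~\ref{thm:circle}). The same holds for steps of order $1/(k\log^2k)$ when
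$a<1/2$. For power laws the exact condition is therefore
$\sum_k\sqrt{\delta_k}/\rho_k<\infty$. It is a weighted form of the square-root
summability that Kim adopts from Gur, Sabach and Shtern \cite{gss}.

\item Theorem~\ref{thm:main} cannot be deduced from the size of the dual steps.
For arbitrary multipliers with $\|\mu_{k+1}-\mu_k\|\le\delta_k$, the threshold is
$p+\frac32a=2$ (Theorem~\ref{thm:free}). Between the two thresholds, convergence
comes from the denominator in Kim's rule, which slows the multiplier when
$\rho_k(Ax_k-b)$ is large.
\end{itemize}

\subsection{Outline of the paper}
Section~\ref{sec:prelim} collects definitions and assumptions.
Section~\ref{sec:method} states the method and its elementary properties.
Section~\ref{sec:analysis} proves convergence, and Section~\ref{sec:sharp} shows
that the conditions cannot be relaxed.

\section{Preliminaries}\label{sec:prelim}
We write $X=\operatorname{dom}h$ and $t_+=\max\{t,0\}$. The notation
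$u_k\lesssim v_k$ means $u_k\le Cv_k$ for all large $k$, and $\asymp$ means that
both inequalities hold. Constants may depend on the problem and on the run, and
may change from line to line.

\begin{definition}[Stationary and KKT points]
A point $\bar x\in X$ with $A\bar x=b$ is \emph{stationary} if
\[
\ip{\nabla f(\bar x)}{y-\bar x}+h(y)-h(\bar x)\ge0\qquad\text{whenever }Ay=b .
\]
A point $x$ is an \emph{$\epsilon$-KKT point} if $\|Ax-b\|\le\epsilon$ and
$\operatorname{dist}(0,\nabla f(x)+\partial h(x)+A^\top\lambda)\le\epsilon$ for
some $\lambda$. It is a \emph{KKT point} if this holds with $\epsilon=0$.
\end{definition}

Local minimizers and KKT points are stationary. A stationary point is a KKT point
if $h$ is polyhedral or if \emph{Slater's condition} $b\in A(\operatorname{ri}X)$
holds \cite[Theorem 23.8]{rock}.

``Definable'' refers to the o-minimal structure $\R_{\rm an}^{\R}$ of Miller
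\cite{miller}. It contains the semialgebraic functions, the restrictions of
real-analytic functions to compact boxes, and all real powers.

\begin{assumption}[Feasibility]\label{as:first}
There is $x^\circ\in X$ with $Ax^\circ=b$.
\end{assumption}
\begin{assumption}[Smoothness]
The function $f$ is $C^1$, its gradient is $L$-Lipschitz on $X$, and
$\|A\|\le\sigma$, where $L,\sigma>0$ are given.
\end{assumption}
\begin{assumption}[Compact domain]
The set $X$ is compact.
\end{assumption}
\begin{assumption}[Definability]\label{as:last}
The function $h$ and the restriction of $f$ to a neighborhood of $X$ are
definable.
\end{assumption}

We use the following facts. The first two are in \cite{miller} and
\cite[Section 4]{vdm}.
\begin{enumerate}[label=(T\arabic*)]
\item Definable sets admit $C^2$ cell decompositions compatible with finitely
many given definable sets and functions. A definable function of one variable is
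piecewise $C^2$ and monotone. A definable family of nonempty sets has a definable
selection.
\item A definable function $c$ on a half-line is either eventually zero, or
satisfies $c(s)\sim Cs^t$ and $sc'(s)/c(s)\to t$ as $s\to\infty$, for some
$C\ne0$ and $t\in\R$. In particular, if $c$ is bounded, then $sc'(s)\to0$ and
$c(k+1)-c(k)=c'(k)+O(k^{-2})$. The analogous asymptotics hold as $s\downarrow0$.
\item Let $\varphi\ge0$ and $s$ be definable functions on a definable set.
Suppose that $\varphi$ stays bounded (respectively, tends to $0$) along every
definable curve parametrized by $s\to\infty$. Then $\varphi\lesssim1$
(respectively, $\varphi\lesssim s^{-\gamma}$ for some $\gamma>0$), uniformly for
large $s$.
\end{enumerate}
To get (T3), select for each $s$ a point at which $\varphi$ is at least the
minimum of $s$ and half the supremum of $\varphi$ on that fiber, and apply (T2).

\section{The False-Penalty Method with a Growing Penalty}\label{sec:method}

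\subsection{Algorithm}
The method of \cite{kim} has a false penalty parameter $\bar\alpha$, a dual
smoothing parameter $\bar\beta$ and a perturbation variable
$z_k=(\lambda_k-\mu_k)/\bar\alpha$. The variable $z_k$ does not enter the other
updates, and the two parameters enter them only through
$\rho=\bar\alpha/(1+\bar\alpha\bar\beta)$. We therefore work with
\[
\Lag(x,\mu,\rho)=f(x)+h(x)+\ip{\mu}{Ax-b}+\frac\rho2\|Ax-b\|^2,
\qquad \psi(v)=\frac{v}{1+\|v\|^2}.
\]

\begin{algorithm}[H]
\caption{False-penalty method with penalty exponent $a$}\label{alg}
\textbf{Input:} $\rho>0$, $a\in[0,1)$ and a summable sequence $\delta_k\ge0$. Set
$\rho_k=\rho k^a$ and $\eta_k=1/(L+3\rho_k\sigma^2)$.

\textbf{Initialization:} $x_1\in X$ and $\mu_1\in\R^m$.

\For{$k=1,2,\dots$}{
\vspace{-2ex}
\begin{align}
r_k&=Ax_k-b,\qquad \lambda_k=\mu_k+\rho_kr_k,\label{eq:lam}\\
x_{k+1}&=\operatorname{prox}_{\eta_kh}
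\bigl(x_k-\eta_k(\nabla f(x_k)+A^\top\lambda_k)\bigr),\label{eq:x}\\
\mu_{k+1}&=\mu_k+\delta_k\psi(\rho_kr_k).\label{eq:mu}
\end{align}
}
\end{algorithm}

The algorithm of \cite{kim} is the case of $a=0$ and geometric $\delta_k$. Our
$\eta_k$ satisfies its step-size condition.

\begin{example}[A fixed penalty is not enough]\label{ex:fixed}
Let $a=0$, $n=m=1$, $A=\sigma$ and $b=0$. Let $h$ be the indicator of $[-1,1]$
and let $f(x)=-Cx$ with $C\ge\sigma(\rho\sigma+\sum_k\delta_k)$. The only
feasible point, $x=0$, is a KKT point. Start from $x_1=1$ and $\mu_1=0$. Then
$\sigma\lambda_k\le C$ for all $k$, so $x_k=1$ for all $k$.

This contradicts the convergence and complexity statements of
\cite[Section 4.2]{kim}. The step that fails is the inequality
$\|z_{k+1}\|\le\bar\alpha\|z_{k+1}-z_k\|$ of \cite[Section 3.3]{kim}: here $z_k$
is a nonzero constant.
\end{example}

\subsection{Basic Estimates}
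From now on Assumptions \ref{as:first}--\ref{as:last} hold and, unless stated
otherwise,
\begin{equation}\label{eq:standing}
0<a<1,\qquad \omega:=1-a,\qquad \sum_k\delta_k<\infty,\qquad
\delta_k\lesssim k^{-p}\ \text{ with }p\ge1 .
\end{equation}
A \emph{run} is a sequence that obeys \eqref{eq:lam}, \eqref{eq:x} and
$\|\mu_{k+1}-\mu_k\|\le\delta_k$. Algorithm~\ref{alg} generates a run, since
$\|\psi\|\le\frac12$. For any run, set $\bar\mu=\lim\mu_k$ and
\[
g_k=\frac{\|x_{k+1}-x_k\|}{\eta_k},\quad
V_k=\Lag(x_{k+1},\mu_k,\rho_k),\quad
J_k=V_k+\frac{\eta_k}{2}g_k^2,\quad
P_k=\rho_k\|r_{k+1}\|^2 .
\]
Note that $\eta_k\asymp k^{\omega-1}$, and that $0\le J_k-V_k\lesssim g_k$
because $X$ is bounded.

\begin{lemma}\label{lem:basic}
Every run has the following properties.
\begin{enumerate}[label=(\alph*)]
\item There is $q_k\in\partial_x\Lag(x_{k+1},\mu_k,\rho_k)$ with
$\|q_k\|\le2g_k$.
\item $J_{k+1}\le V_k+\frac{a}{2k}P_k+\ip{\mu_{k+1}-\mu_k}{r_{k+1}}$.
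\item The sequences $V_k$, $J_k$ and $P_k$ are bounded.
\item Under Slater's condition, $\rho_k\|r_{k+1}\|\lesssim1+g_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The smooth part of $\Lag(\cdot,\mu_k,\rho_k)$ has a $(1/\eta_k)$-Lipschitz
gradient on $X$. The optimality condition for \eqref{eq:x} then gives (a), and
the usual proximal gradient estimate gives $J_k\le\Lag(x_k,\mu_k,\rho_k)$. This
inequality at index $k+1$, together with $\rho_{k+1}-\rho_k\le a\rho_k/k$, gives
(b).

By (a) and the convexity of $h$, every $y\in X$ satisfies
\begin{equation}\label{eq:vi}
h(x_{k+1})+\ip{\mu_k+\rho_kr_{k+1}}{r_{k+1}-(Ay-b)}
\le h(y)+\ip{\nabla f(x_{k+1})-q_k}{y-x_{k+1}} .
\end{equation}
Take $y=x^\circ$. Since $h$ is bounded below, both $P_k$ and $J_k$ are at most
$C(1+g_k)$. As $\eta_k\gtrsim1/k$ and $\delta_k\lesssim1/k$, part (b) yields
$J_{k+1}-J_k\le(-c_0g_k^2+C(1+g_k))/k$ with $c_0>0$. The right side is bounded
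above. It is negative once $g_k$ exceeds a constant, hence once $J_k$ does. So
$J_k$ is bounded above. Since $V_k-P_k/2$ is bounded below and $V_k\le J_k$, we
get (c).

Under Slater's condition there are $\varrho>0$ and a polytope $X_0\subseteq X$
such that $AX_0-b$ contains the ball of radius $\varrho$ in the span of $AX-b$.
The function $h$ is bounded on $X_0$. If $r_{k+1}\ne0$, choose $y\in X_0$ in
\eqref{eq:vi} with $Ay-b=-\varrho\,r_{k+1}/\|r_{k+1}\|$. This gives (d).
\end{proof}

\section{Convergence Analysis}\label{sec:analysis}
The values $V_k$ need not decrease, because the penalty grows and the multiplier
moves. We first show that they follow a definable curve, up to an error caused by
the multiplier. We then use the rule \eqref{eq:mu} to reduce this error
repeatedly, until a K{\L} argument applies.

\subsection{Inequalities for Tame Families}

\begin{definition}[Tame family]
A \emph{tame family} consists of a definable set $\Sigma$, definable functions
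$s\ge1$, $V$, $D$ and $N\ge0$ on $\Sigma$, and a bounded definable map
$\xi:\Sigma\to\R^d$, such that along every definable curve in $\Sigma$
\begin{equation}\label{eq:tame}
|V'-D\,s'/s|\le N\|\xi'\|
\end{equation}
at all but finitely many parameter values.
\end{definition}

One should read $s$ as time, $\xi$ as position, $V$ as value, $N$ as slope and
$D$ as $s\,\partial V/\partial s$. The next lemma adapts classical arguments.
Part (a) is a quantitative Sard theorem in the spirit of Yomdin \cite{yomdin},
proved by the talweg method of D'Acunto and Kurdyka \cite{dk}. The rescaling in
(c) is modeled on Kurdyka, Mostowski and Parusi\'nski \cite{kmp}, and (d) follows
Kurdyka \cite{kurdyka}.

\begin{lemma}\label{lem:tame}
Consider a tame family, let $c$ be a bounded definable function of $s$, and put
\[
U=s^\omega(V-c(s)),\qquad R=s^\omega\bigl(D-sc'(s)\bigr)+\omega U .
\]
The following hold uniformly on $\Sigma$ for large $s$.
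\begin{enumerate}[label=(\alph*)]
\item There are finitely many definable functions $c_i$ with
$\min_i|V-c_i(s)|\lesssim N+1/s$.
\item $|D-sc'(s)|\lesssim|V-c(s)|+N+1/s$.
\item For each $M>0$ there is $\gamma>0$ such that
$|R|\lesssim s^{-\gamma}(1+s^\omega N)$ wherever $|U|\le M$.
\item There are $\theta\in[\frac12,1)$ and $\gamma>0$ such that
$|U|^\theta\lesssim s^\omega N+s^{-\gamma}$ wherever $|U|$ is small enough.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Pi\subseteq\R^2$ be the image of $(s,V)$. For $(s,v)\in\Pi$, let
$\underline N(s,v)$ be $1/s$ plus the infimum of $N$ on the fiber over $(s,v)$.
Select definably a point $\ww(s,v)$ of this fiber at which
$N\le\underline N(s,v)$. Take a cell decomposition compatible with $\Pi$ such
that, on each open cell in $\Pi$, the function $\underline N$ and the coordinates
of $\xi\circ\ww$ are $C^1$ and monotone in $v$. For large $s$, the cells are the
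graphs of finitely many functions $c_i$ and the bands they delimit.

Let $(s,v)\in\Pi$ lie in a band. The point $v$ cuts the vertical section of the
band into two intervals. On one of them, say $I$, we have
$\underline N(s,\cdot)\le\underline N(s,v)$. Applying \eqref{eq:tame} to the
curve $\ww(s,\cdot)$ gives $1\le\underline N(s,v)\|\partial_v(\xi\circ\ww)\|$
almost everywhere on $I$. The coordinates of $\xi\circ\ww$ are monotone and
bounded, so integration gives $|I|\le2d\sup\|\xi\|\cdot\underline N(s,v)$. Thus
$I$ is bounded, and its other endpoint is some $c_i(s)$.

(b) Along a definable curve parametrized by $s$, put $E=V-c$. By \eqref{eq:tame}
and (T2),
\[
|D-sc'|\le|sE'|+Ns\|\xi'\|\lesssim|E|+N .
\]
Apply (T3) to the quotient of the two sides of (b).

(c) By \eqref{eq:tame}, along every definable curve with $s$ large,
\begin{equation}\label{eq:tameU}
|U'-R\,s'/s|\le s^\omega N\|\xi'\| .
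\end{equation}
If the curve is parametrized by $s$ and $|U|\le M$ on it, then $sU'\to0$ and
$s\xi'\to0$. Hence $|R|/(1+s^\omega N)\to0$, and (T3) applies.

(d) Take $\gamma$ from (c) with $M=1$. Put $W=|U|+s^{-\gamma}$ and
$Z=s^\omega N+s^{-\gamma/2}$. We claim that $W/Z\to0$ along every definable curve
parametrized by $t=W\downarrow0$.

If $s^{-\gamma}\ge t/2$ for small $t$, then $Z\ge\sqrt{t/2}$ and the claim holds.
Otherwise $|U|\asymp t$, so $t|U'|\asymp t$ by (T2). Moreover $s\to\infty$, the
quotient $ts'/s$ is bounded, $t\xi'\to0$, and $R=o(Z)$ by (c). Then
\eqref{eq:tameU} gives $t|U'|=o(Z)$, which proves the claim.

By (T3), with $1/W$ as the parameter, $W/Z\lesssim W^{\gamma'}$ for some
$\gamma'>0$ when $W$ is small. This gives (d) with
$\theta=\max\{\frac12,1-\gamma'\}$ and exponent $\gamma/2$.
\end{proof}

\subsection{Key Properties of Algorithm \ref{alg}}

\begin{definition}[Error sequence]
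A sequence $e_k\ge0$ is an \emph{error sequence} of a run if there are a tame
family and, for large $k$, points $\ww_k\in\Sigma$ with $s(\ww_k)=k$ and
$V(\ww_k)=V_k$, such that $D_k=D(\ww_k)$ and $N_k=N(\ww_k)$ satisfy
\begin{equation}\label{eq:err}
J_{k+1}\le V_k+\frac{D_k+Ce_k}{k},\qquad N_k\lesssim g_k+e_k .
\end{equation}
\end{definition}

Call an exponent $\nu\ge0$ \emph{admissible} if
$\|\mu_k-\bar\mu\|\lesssim k^{-\nu}$. By \eqref{eq:standing}, $\nu=p-1$ is always
admissible.

\begin{lemma}\label{lem:family}
If $\nu$ is admissible, then
\[
e_k(\nu):=k^{-\nu}\|r_{k+1}\|+k\,|\ip{\mu_{k+1}-\mu_k}{r_{k+1}}|
\]
is an error sequence, with $|D_k-aP_k/2|\lesssim e_k(\nu)$.
\end{lemma}

\begin{proof}
Let $\Sigma$ consist of all $(s,x,\mu,q)$ with $s\ge1$, $x\in X$,
$\|\mu-\bar\mu\|\le Cs^{-\nu}$ and $q\in\partial_x\Lag(x,\mu,\rho s^a)$. With
$r=Ax-b$, define
\begin{align*}
V&=\Lag(x,\mu,\rho s^a), & \xi&=(x,\,s^\nu(\mu-\bar\mu)),\\
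D&=\tfrac a2\rho s^a\|r\|^2-\nu\ip{\mu-\bar\mu}{r}, & N&=\|q\|+s^{-\nu}\|r\| .
\end{align*}
Along a definable curve, $s$, $x$, $\mu$ and $h\circ x$ are differentiable at all
but finitely many $t$. If $u\in\partial h(x(t))$, then
$h(x(\cdot))-\ip{u}{x(\cdot)}$ is minimal at $t$, so
$(h\circ x)'(t)=\ip{u}{x'(t)}$. Therefore
\[
V'=\ip{q}{x'}+s^{-\nu}\ip{r}{(s^\nu(\mu-\bar\mu))'}+D\,s'/s ,
\]
and \eqref{eq:tame} holds. Take $\ww_k=(k,x_{k+1},\mu_k,q_k)$ and use
Lemma~\ref{lem:basic}(a) and (b).
\end{proof}

\begin{lemma}[The values follow a definable curve]\label{lem:capture}
Suppose a run has an error sequence $e_k\lesssim k^{-\beta}+g_k$, where
$0\le\beta\le\omega$. Then there is a bounded definable function $c$ such that
\[
|V_k-c(k)|\lesssim k^{-\beta},\qquad
|D_k-kc'(k)|\lesssim k^{-\beta}+g_k,\qquad
\sum_{j=k}^{2k}g_j^2\lesssim k^{1-2\beta}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: descent relative to a curve.} For any bounded definable $c$, put
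$E_k=J_k-c(k)$, $y_k=k^\beta E_k$ and $G_k=k^\beta g_k$. By \eqref{eq:err},
Lemma~\ref{lem:tame}(b) and (T2),
\[
E_{k+1}-E_k\le-\frac{\eta_k}2g_k^2+\frac Ck\bigl(|E_k|+g_k+k^{-\beta}\bigr).
\]
We have $Cg_k/k\le\eta_kg_k^2/4+C^2/(k^2\eta_k)$ and
$1/(k^2\eta_k)\lesssim k^{-1-\beta}$. Hence, for large $k$,
\begin{equation}\label{eq:rel}
E_{k+1}-E_k\le-\frac{\eta_k}4g_k^2+Ck^{-1-\beta}(1+|y_k|),
\qquad \eta_kg_k^2\gtrsim k^{-1-\beta}G_k^2 .
\end{equation}

\emph{Step 2: choice of the curve.} Lemma~\ref{lem:tame}(a) gives
\begin{equation}\label{eq:branch}
k^\beta\min_i|J_k-c_i(k)|\lesssim1+G_k .
\end{equation}
Add the zero function to the list. Since $J_k$ is bounded, we may then discard
the unbounded $c_i$. We also keep only one function from each class modulo
$O(s^{-\beta})$. Inequality \eqref{eq:branch} survives, and after reordering,
$s^\beta(c_{i+1}-c_i)\to\infty$.

Apply Step 1 to a midpoint $c=(c_i+c_{i+1})/2$. Suppose that $E_k\le0<E_{k+1}$
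for infinitely many $k$. For such $k$, \eqref{eq:rel} gives
$|y_k|\le C(1+|y_k|)/k$, so eventually $|y_k|\le1$. Then \eqref{eq:branch} forces
$G_k\to\infty$ along these $k$, and \eqref{eq:rel} gives $E_{k+1}<E_k$. This is a
contradiction. So $J_k$ crosses each midpoint only finitely often, and a single
function $c_i$ is nearest to $J_k$ for all large $k$. From now on $c$ denotes
this function.

\emph{Step 3: $y_k$ is bounded.} By \eqref{eq:branch}, $|y_k|\lesssim1+G_k$. So
\eqref{eq:rel} gives
\[
E_{k+1}-E_k\le k^{-1-\beta}(C-c_0y_k^2)
\]
for large $k$, with $c_0>0$. Suppose $y_k\le-\sqrt{2C/c_0}$ at some large $k$. By
induction the same holds at every $j\ge k$, and $E_{j+1}\le E_j-c_0E_k^2/(2j)$.
This contradicts the boundedness of $E_j$, so $y_k$ is bounded below. Next,
\[
y_{k+1}\le(1+1/k)^\beta\bigl(y_k+(C-c_0y_k^2)/k\bigr).
\]
The right side is at most $2(|y_k|+C)$. It is at most $y_k$ when $y_k>0$ and
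$c_0y_k^2\ge C+y_k$. So $y_k$ is bounded above.

Summing \eqref{eq:rel} now gives $\sum_{j=k}^{2k}\eta_jg_j^2\lesssim k^{-\beta}$.
This proves the third claim. Together with $V_k-c(k)=E_k-\eta_kg_k^2/2$, it
proves the first. The second follows from Lemma~\ref{lem:tame}(b).
\end{proof}

\begin{lemma}[Small errors give convergence]\label{lem:length}
Suppose a run has an error sequence $e_k\lesssim k^{-\kappa}(k^{-\omega}+g_k)$
with $\kappa>0$. Then
\begin{equation}\label{eq:concl}
\sum_k\|x_{k+1}-x_k\|<\infty,\qquad \sum_kk^{2\omega-1}g_k^2<\infty,
\end{equation}
and the limit of $\{x_k\}$ is a stationary point of \eqref{eq:op}.
\end{lemma}

\begin{proof}
Take $c$ from Lemma~\ref{lem:capture} with $\beta=\omega$. Put
$U_k=k^\omega(V_k-c(k))$, $y_k=k^\omega(J_k-c(k))$ and $G_k=k^\omega g_k$. Then
$U_k$ is bounded, and
\[
y_k-U_k\asymp G_k^2/k,\qquad \|x_{k+1}-x_k\|\asymp G_k/k,\qquad
k^\omega N_k\lesssim G_k+k^{-\kappa}.
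\]
Use \eqref{eq:err}, Lemma~\ref{lem:tame}(c), (T2) and $k^{-2}=k^{-1-\omega-a}$.
For every sufficiently small $\gamma>0$, they give
\[
J_{k+1}-c(k+1)\le\Bigl(1-\frac\omega k\Bigr)(V_k-c(k))
+Ck^{-1-\omega-\gamma}(1+G_k).
\]
Since $(1+1/k)^\omega(1-\omega/k)=1+O(k^{-2})$, multiplication by $(k+1)^\omega$
and Young's inequality give
\[
y_{k+1}\le U_k+Ck^{-1-\gamma}(1+G_k)\le y_k-c_0G_k^2/k+C'k^{-1-\gamma}
\]
with $c_0>0$. For $C_1$ large, $W_k=y_k+C_1k^{-\gamma}$ therefore satisfies
\begin{equation}\label{eq:W}
W_k-W_{k+1}\gtrsim(G_k+k^{-\gamma/2})^2/k .
\end{equation}
As $W_k\ge U_k$ is bounded below, it has a limit $W_\ast$, and
$\sum_kG_k^2/k<\infty$. This is the second part of \eqref{eq:concl}. It also
shows that $U_k\to W_\ast$, so $W_\ast$ does not depend on $\gamma$.

Replacing $c$ by $c+W_\ast s^{-\omega}$ shifts $U_k$, $y_k$ and $W_k$ by a
constant. We may thus assume $W_\ast=0$, and then $W_k>0$ for large $k$. After
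decreasing $\gamma$ if necessary, Lemma~\ref{lem:tame}(d) gives
$|U_k|^\theta\lesssim G_k+k^{-\gamma/2}$. Because $\theta\ge\frac12$ and
$y_k-U_k\to0$, the same bound holds for $W_k^\theta$. By concavity and
\eqref{eq:W},
\[
W_k^{1-\theta}-W_{k+1}^{1-\theta}\ge(1-\theta)\frac{W_k-W_{k+1}}{W_k^\theta}
\gtrsim\frac{G_k}{k}\asymp\|x_{k+1}-x_k\| .
\]
Summing, as in \cite{abs}, proves finite length.

The limit $\bar x\in X$ is feasible because $P_k$ is bounded and
$\rho_k\to\infty$. By \eqref{eq:concl}, $q_k\to0$ along a subsequence. In
\eqref{eq:vi} take $Ay=b$, drop the term $P_k\ge0$, and pass to the limit along
this subsequence. Lower semicontinuity of $h$ shows that $\bar x$ is stationary.
\end{proof}

So far we have used only the lengths of the dual steps. Without a constraint
qualification, $\rho_kr_k$ can be unbounded, which makes $e_k(p-1)$ too large.
Under \eqref{eq:mu}, however, a large $\rho_kr_k$ slows the multiplier by the
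reciprocal factor. The two effects cancel if $\rho_k\|r_k\|$ has a definite order
of growth, and Lemma~\ref{lem:capture} provides one approximately.

\begin{lemma}[The error improves itself]\label{lem:boot}
Let the run be generated by Algorithm~\ref{alg}, and let
$\kappa:=(p+2a-2)/2>0$. Suppose that $e_k(\nu)\lesssim k^{-\beta}+g_k$ for some
admissible $\nu$ and some $\beta\in[0,\omega]$. Then there is an admissible
$\nu'$ with
\[
e_k(\nu')\lesssim k^{-\kappa}(k^{-\beta}+g_k).
\]
\end{lemma}

\begin{proof}
Lemmas \ref{lem:family} and \ref{lem:capture} give a definable $c$ with
$|aP_k/2-kc'(k)|\lesssim k^{-\beta}+g_k$. Put
\[
\Lambda(s)=1+\Bigl(\frac2a\,\rho s^{a+1}c'(s)_+\Bigr)^{1/2},\qquad
B_k=1+\bigl(\rho_k(k^{-\beta}+g_k)\bigr)^{1/2}.
\]
Since $\rho_k^2\|r_{k+1}\|^2=\rho_kP_k$ and $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$,
we have $\bigl|\rho_k\|r_{k+1}\|-\Lambda(k)\bigr|\lesssim B_k$. By (T2),
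$\Lambda(s)\asymp s^t$ for some $t\ge0$. Hence
\begin{equation}\label{eq:two}
k^t\lesssim\rho_k\|r_{k+1}\|+B_k,\qquad \rho_k\|r_{k+1}\|\lesssim k^t+B_k .
\end{equation}
Let $t_0=(a-\beta)_+/2$, so that $k^{t_0}\lesssim B_k$. The last estimate of
Lemma~\ref{lem:capture} and H\"older's inequality give
$\sum_{j=k}^{2k}B_j\lesssim k^{1+t_0}$.

Because $\|\psi(v)\|\le\min\{1,1/\|v\|\}$ and $\rho_{k+1}\ge\rho_k$, the first
inequality in \eqref{eq:two} implies
$\|\psi(\rho_{k+1}r_{k+1})\|\lesssim k^{-t}B_k$. Therefore
\[
\sum_{j=k}^{2k}\|\mu_{j+2}-\mu_{j+1}\|\lesssim k^{1-p-t+t_0}.
\]
If $t>t_0$, the exponent is negative and we can sum over dyadic blocks. So in all
cases $\nu'=p-1+(t-t_0)_+$ is admissible. The second inequality in
\eqref{eq:two} gives
\[
k^{-\nu'}\|r_{k+1}\|\lesssim k^{1-p-a}(k^{t_0}+B_k)\lesssim k^{1-p-a}B_k
\lesssim k^{1-p-a}+k^{3/2-p-a}(k^{-\beta}+g_k).
\]
In the last step we used $(k^{-\beta}+g_k)^{1/2}\le k^{\beta/2}(k^{-\beta}+g_k)$
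and $a+\beta\le1$.

For the other term of $e_k(\nu')$, use $0\le\ip{\psi(\rho_kr_k)}{r_k}\le1/\rho_k$
and $\|r_{k+1}-r_k\|\le\sigma\eta_kg_k$. They give
\[
k\,|\ip{\mu_{k+1}-\mu_k}{r_{k+1}}|\lesssim k^{1-p-a}(1+g_k).
\]
Finally, $1-p-a=-\omega-2\kappa$ and $\frac32-p-a=-\kappa-\frac{p-1}2\le-\kappa$.
The lemma follows.
\end{proof}

\subsection{Main Results}

\begin{theorem}[Global convergence]\label{thm:main}
Suppose that Assumptions \ref{as:first}--\ref{as:last} and \eqref{eq:standing}
hold, and that $p+2a>2$. Then every sequence generated by Algorithm~\ref{alg}
satisfies \eqref{eq:concl}, and $\{x_k\}$ converges to a stationary point of
\eqref{eq:op}. The limit is a KKT point if $h$ is polyhedral or Slater's
condition holds.
\end{theorem}

\begin{proof}
The sequence $e_k(p-1)$ is bounded, so the hypothesis of Lemma~\ref{lem:boot}
holds with $\beta=0$. The conclusion of that lemma for $\beta$ implies its
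hypothesis for $\min\{\beta+\kappa,\omega\}$. After finitely many applications we
reach $\beta=\omega$. One more application supplies the error sequence required
by Lemma~\ref{lem:length}.
\end{proof}

\begin{corollary}[Iteration bounds]\label{cor:rate}
Suppose that Assumptions \ref{as:first}--\ref{as:last} hold and that
$\delta_k\lesssim k^{-p}$ for some $p>1$, as is the case for geometric steps.
\begin{enumerate}[label=(\alph*)]
\item With $a=\frac23$, Algorithm~\ref{alg} produces an $\epsilon$-KKT point
within $\mathcal O(\epsilon^{-3})$ iterations.
\item With $a=\frac12$ and under Slater's condition, it does so within
$\mathcal O(\epsilon^{-2})$ iterations. Moreover $\{\lambda_k\}$ is bounded, and
each of its cluster points is a KKT multiplier for $\lim x_k$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:concl}, each interval $[k,2k]$ contains an index $j$ with
$g_j\lesssim k^{a-1}$. At $x_{j+1}$, with the multiplier $\mu_j+\rho_jr_{j+1}$,
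the stationarity residual is at most $2g_j$. Lemma~\ref{lem:basic} gives
$\|r_{j+1}\|\lesssim k^{-a/2}$ in general, and $\|r_{j+1}\|\lesssim k^{-a}$ under
Slater's condition. This proves both bounds.

For $a=\frac12$, \eqref{eq:concl} gives $g_k\to0$. By Lemma~\ref{lem:basic}(d),
$\lambda_k$ is bounded and $\lambda_{k+1}-(\mu_k+\rho_kr_{k+1})\to0$. The last
claim follows from Lemma~\ref{lem:basic}(a), since the graph of $\partial h$ is
closed.
\end{proof}

The constants in Corollary~\ref{cor:rate} depend on the problem and on the run.
These are not worst-case bounds over a class of problems.

\section{Sharpness of the Threshold}\label{sec:sharp}
In this section we identify $\R^2$ with $\mathbb C$, and $\ip{\cdot}{\cdot}$
remains the real inner product.

\subsection{A Summable Multiplier That Drives a Perpetual Rotation}

\begin{theorem}[Nonconvergence]\label{thm:circle}
Let $L,\sigma,\rho,\delta>0$ and $a>0$. Suppose that either
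\begin{enumerate}[label=(\roman*)]
\item $\delta_k=\delta k^{-p}$ with $p>1$ and $p+2a\le2$; or
\item $\delta_k=\delta/(k\log^2(k+1))$ and $a<\frac12$, in which case we set
$p=1$.
\end{enumerate}
Then there is a problem \eqref{eq:op} with $n=5$ and $m=2$ that has the following
properties. The function $f$ is a polynomial, $h$ is the indicator of a product
of two discs and an interval, $A$ has full row rank, and Assumptions
\ref{as:first}--\ref{as:last} and Slater's condition hold. For $\mu_1=0$ and a
suitable $x_1$, the limit points of the sequence $\{x_k\}$ generated by
Algorithm~\ref{alg} form a circle.
\end{theorem}

\begin{proof}
We first construct an orbit in $\R^4$ that starts at a large index $k_0$. The
fifth variable serves only to move the start to $k=1$.

\emph{Step 1: the problem.} Let $M=L/2$ and $\tau\in(0,\sigma]$. For
$x=(u,z)\in\mathbb C^2$ take
\[
f(x)=-M\ip uz,\qquad X=\{|u|\le1,\ |z|\le\tau/M\},\qquad Ax=\tau u,\qquad b=0 .
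\]
Put $v_k=\rho_k\tau u_k$ and $\hat z_k=Mz_k/\tau$. As long as the projection of
$u$ is inactive, the algorithm reads
\begin{equation}\label{eq:dyn}
\begin{gathered}
v_{k+1}=\frac{\rho_{k+1}}{\rho_k}\bigl(v_k+\chi_k(\hat z_k-\mu_k-v_k)\bigr),
\qquad \hat z_{k+1}=\operatorname{proj}(\hat z_k+\varepsilon_kv_k),\\
\mu_{k+1}=\mu_k+\delta_k\psi(v_k).
\end{gathered}
\end{equation}
Here $\operatorname{proj}$ is the projection onto the unit disc, and
\[
\chi_k=\eta_k\rho_k\tau^2\to\frac{\tau^2}{3\sigma^2}\in(0,\tfrac13],\qquad
\varepsilon_k=\frac{\eta_kM^2}{\rho_k\tau^2}
\sim\frac{M^2}{3\sigma^2\tau^2\rho_k^2}\to0 .
\]

\emph{Step 2: the scales.} Let $\nu_0=p/2-a\in(0,1)$ and
\[
\varepsilon_k'=\frac{\varepsilon_k}{1+\varepsilon_k},\quad
\pi_k=\frac{\chi_k}{\chi_k+\varepsilon_k'},\quad
\ell_k=\Bigl(\frac{\delta_k}{2\pi_k\varepsilon_k'}\Bigr)^{1/2},\quad
\vartheta_k=\pi_k\varepsilon_k'\ell_k=\frac{\delta_k}{2\ell_k},\quad
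\alpha_k=\frac{\nu_0}{k\vartheta_k}.
\]
The multiplier will have size $\ell_k\asymp\sqrt{\delta_k}\,\rho_k$, and the
angle turned in one step will have size
$\vartheta_k\asymp\sqrt{\delta_k}/\rho_k$. The sequences $\pi_k$ and
$\varepsilon_k'$ are values of definable functions, and
$\delta_k/\delta_{k+1}=1+p/k+o(1/k)$. By (T2),
\begin{equation}\label{eq:scales}
\begin{gathered}
\frac{\ell_k}{\ell_{k+1}}=1+\frac{\nu_0}k+o(1/k),\qquad
\frac{\alpha_{k+1}}{\alpha_k}=1+\frac{p+2a-2}{2k}+o(1/k),\\
\pi_{k+1}-\pi_k=O(1/k).
\end{gathered}
\end{equation}
If $p+2a<2$, then $\alpha_k\to0$. If $p+2a=2$, then $\alpha_k$ tends to a limit
proportional to $\tau$. Fix $\tau$ so that $\alpha_\ast=\lim\alpha_k<\frac12$. In
both cases,
\begin{equation}\label{eq:small}
\alpha_{k+1}-\alpha_k=o(1/k),\qquad
1/k\lesssim\vartheta_k=o(\ell_k),\qquad \ell_k\to0,\qquad
\vartheta_k^2\lesssim\delta_k=o(1/k).
\end{equation}

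\emph{Step 3: a planar vector field.} For $\alpha\in[0,\frac12]$ and
$\im\zeta>0$, let
\[
\Phi_\alpha(\zeta)=\alpha\zeta-1-i\zeta\im\zeta,\qquad
S=\re\zeta-\alpha,\qquad Y=\log\frac{\im\zeta}{\sqrt{1-\alpha^2}} .
\]
In these coordinates, $\dot\zeta=\Phi_\alpha(\zeta)$ becomes $\dot Y=-S$ and
$\dot S=\alpha S+(1-\alpha^2)(e^{2Y}-1)$. This is a Toda oscillator with negative
damping. Define
\[
H(\zeta,\alpha)=\frac12\Bigl(S+\frac{\alpha Y}2\Bigr)^2+\frac{\alpha^2Y^2}8
+\frac{1-\alpha^2}2\bigl(e^{2Y}-1-2Y\bigr).
\]
Direct differentiation gives
\begin{equation}\label{eq:H}
\ip{\nabla_\zeta H}{\Phi_\alpha}
=\frac\alpha2\Bigl[S^2+(1-\alpha^2)Y(e^{2Y}-1)\Bigr].
\end{equation}
The sets $\{H(\cdot,\alpha)\le2\}$ all lie in one compact subset $K$ of the open
upper half-plane. The bracket in \eqref{eq:H} is bounded on $K$. It is bounded
away from zero where $\frac12\le H\le2$, uniformly in $\alpha$.

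\emph{Step 4: reduction to the planar field.} When $|\hat z_k|=1$, define
$\zeta_k$ and $w_k$ by
\[
\mu_k=-\ell_k\zeta_k\hat z_k,\qquad v_k=(1+\ell_kw_k)\hat z_k .
\]
Let $C_1=1+\max_K|\zeta|$. Suppose that $k$ is large, $|\hat z_k|=1$,
$\zeta_k\in K$, and $|\re w_k|,|\im w_k|\le C_1$. All estimates in this step are
uniform over such states.

Before projection, the new $u$ is $O(1/\rho_k)$, so \eqref{eq:dyn} is valid. The
point $\hat z_k+\varepsilon_kv_k
=(1+\varepsilon_k+\varepsilon_k\ell_kw_k)\hat z_k$ lies outside the unit disc.
Hence $\hat z_{k+1}=e^{i\phi_k}\hat z_k$, where
\begin{equation}\label{eq:phi}
\phi_k=\arg(1+\varepsilon_k'\ell_kw_k)
=\varepsilon_k'\ell_k\im w_k+O(\vartheta_k^2).
\end{equation}
Since $\psi(v_k)=(\frac12+O(\ell_k))\hat z_k$, the other two equations in
\eqref{eq:dyn} become
\begin{align*}
1+\ell_{k+1}w_{k+1}&=\frac{\rho_{k+1}}{\rho_k}e^{-i\phi_k}
\bigl(1+\ell_k((1-\chi_k)w_k+\chi_k\zeta_k)\bigr),\\
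\zeta_{k+1}&=\frac{\ell_k}{\ell_{k+1}}e^{-i\phi_k}
\bigl(\zeta_k-\vartheta_k+O(\delta_k)\bigr).
\end{align*}
We expand them using \eqref{eq:scales}, \eqref{eq:small}, \eqref{eq:phi} and the
fact that $\rho_{k+1}/\rho_k=1+O(1/k)$ is real:
\begin{align}
\re w_{k+1}&=(1-\chi_k)\re w_k+\chi_k\re\zeta_k+o(1),\label{eq:rew}\\
\im w_{k+1}&=(1-\chi_k-\varepsilon_k')\im w_k+\chi_k\im\zeta_k+O(\ell_k),
\label{eq:imw}\\
\zeta_{k+1}&=\zeta_k+\frac{\nu_0}k\zeta_k-\vartheta_k-i\phi_k\zeta_k+o(1/k).
\label{eq:zeta}
\end{align}
In particular, $\zeta_{k+1}-\zeta_k=O(\vartheta_k)$. By \eqref{eq:imw} and the
definition of $\pi_k$, the defect $d_k=\im w_k-\pi_k\im\zeta_k$ obeys
\[
d_{k+1}=(1-\chi_k-\varepsilon_k')d_k+O(\ell_k).
\]
Recall that $\chi_k$ has a positive limit and that $\ell_{k+1}/\ell_k\to1$. In
view of \eqref{eq:rew}, we can choose first $C_2$ and then $k_0$ so that the
conditions
\begin{equation}\label{eq:inv}
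|\hat z_k|=1,\qquad|\re w_k|\le C_1,\qquad|d_k|\le C_2\ell_k\le1
\end{equation}
pass from $k$ to $k+1$ whenever $k\ge k_0$ and $\zeta_k\in K$. Note that for
$\zeta_k\in K$ they imply $|\im w_k|\le C_1$.

Under these conditions, \eqref{eq:phi} and \eqref{eq:zeta} give
\begin{equation}\label{eq:euler}
\phi_k=\vartheta_k\im\zeta_k+O(\delta_k),\qquad
\zeta_{k+1}=\zeta_k+\vartheta_k\Phi_{\alpha_k}(\zeta_k)+o(1/k).
\end{equation}
Put $H_k=H(\zeta_k,\alpha_k)$. By Taylor's formula, \eqref{eq:small},
\eqref{eq:H} and $\vartheta_k\alpha_k=\nu_0/k$, we may enlarge $k_0$ so that
\begin{equation}\label{eq:exit}
H_{k+1}-H_k=O(1/k)\ \text{ if }H_k\le2,\qquad
H_{k+1}>H_k\ \text{ if }\tfrac12\le H_k\le2 .
\end{equation}

\emph{Step 5: an orbit that stays in $K$.} We use the retract argument of
Wa\.zewski \cite{waz}. Let $\Omega=\{H(\cdot,\alpha_{k_0})\le1\}$. For
$\zeta\in\Omega$, start at index $k_0$ with $\hat z_{k_0}=1$, $\zeta_{k_0}=\zeta$
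and $w_{k_0}=i\pi_{k_0}\im\zeta$. Then \eqref{eq:inv} holds at $k_0$.

Suppose that every such orbit eventually has $H_k>1$. Interpolate the sequences
$H_k$ and $\zeta_k$ linearly between integers. Let $T(\zeta)$ be the first time
at which the interpolant of $H_k$ equals $1$, and let $\Psi(\zeta)$ be the
interpolant of $\zeta_k$ at that time. The interpolant of $H_k$ is below $1$
before $T(\zeta)$. By \eqref{eq:exit}, it is above $1$ just after $T(\zeta)$. The
iterates depend continuously on $\zeta$, so $T$ and $\Psi$ are continuous.

On $\partial\Omega$ we have $\Psi(\zeta)=\zeta$. Extend $\Psi$ by the identity to
all of $\mathbb C$. Then $\Psi-\mathrm{id}$ is continuous and bounded, so $\Psi$
is onto by Brouwer's theorem.

Now consider $\zeta_\ast=\alpha_\ast+i\sqrt{1-\alpha_\ast^2}$, for which
$H(\zeta_\ast,\alpha_k)\to0$. If $k_0$ is large, then $\zeta_\ast\in\Omega$, so
$\zeta_\ast$ is not the image of a point outside $\Omega$. Each point of
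$\Psi(\Omega)$ is within $O(\vartheta_k)$ of some $\zeta_k$ with $k\ge k_0$ and
$H_k\ge\frac12$, so $\zeta_\ast\notin\Psi(\Omega)$ either. This is a
contradiction.

Hence some orbit has $\zeta_k\in K$ for all $k\ge k_0$. On it, \eqref{eq:euler}
gives $\phi_k\asymp\vartheta_k$. Thus the angles $\phi_k$ are eventually
positive, tend to zero and have infinite sum. Since $u_k\to0$, the set of limit
points is $\{0\}\times\{|z|=\tau/M\}$.

\emph{Step 6: starting at $k=1$.} Extend the orbit backward by keeping
$x_k=x_{k_0}$ for $k<k_0$, with $\mu_k$ and $\lambda_k$ determined by
\eqref{eq:mu} and \eqref{eq:lam}. Let $t_k=\sum_{j<k}\eta_j$. By Hermite
interpolation, choose a polynomial map $Q:\R\to\R^4$ with
\[
Q(t_k)=-\nabla f(x_{k_0})-A^\top\lambda_k\ \ (k<k_0),\qquad Q(t_{k_0})=0,\qquad
Q'(t_k)=0\ \ (k\le k_0).
\]
Add a variable $t\in[0,\Gamma t_{k_0}]$ that does not enter the linear
constraint, and use the objective
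\[
\tilde f(x,t)=f(x)-\Gamma t+\ip{Q(t/\Gamma)}{x}+\ip{\mu_1}{Ax}.
\]
On the domain, its Hessian differs from that of $f$ by $O(1/\Gamma)$. So
$\nabla\tilde f$ is $L$-Lipschitz there when $\Gamma$ is large. Start the
algorithm at $(x_{k_0},0)$ with zero multiplier. By induction, its $k$th iterate
is $(x_k,\Gamma\min\{t_k,t_{k_0}\})$ and its $k$th multiplier is $\mu_k-\mu_1$.
\end{proof}

\begin{remark}
The rotation is caused by the multiplier update: with $\delta_k\equiv0$, the
iterates converge on the same problem by Theorem~\ref{thm:main}. The proof uses
only that $\psi$ is continuous near the unit circle and that
$\psi(v)=v/2+O(\,||v|-1|\,)$ there. It therefore also covers dual steps of
prescribed length, $\psi(v)=v/(2\|v\|)$.
\end{remark}

Example~\ref{ex:fixed} and Theorems \ref{thm:main} and \ref{thm:circle} together
answer the question of Section~\ref{sec:intro}.

\begin{corollary}[Exact threshold]
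Fix $L,\sigma,\rho,\delta>0$, $a\in[0,1)$ and $p>1$, and let
$\delta_k=\delta k^{-p}$. The primal iterates of Algorithm~\ref{alg} converge to
a stationary point, for every problem satisfying Assumptions
\ref{as:first}--\ref{as:last} and every initialization, if and only if $a>0$ and
$p+2a>2$.
\end{corollary}

\subsection{The Role of the Normalization}
We now drop the rule \eqref{eq:mu} and keep only the bound on the step lengths.

\begin{theorem}[Arbitrary dual directions]\label{thm:free}
Let $0<a<1$, $p>1$ and $\delta_k=\delta k^{-p}$ with $\delta>0$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumptions \ref{as:first}--\ref{as:last}, the primal sequence of
every run converges to a stationary point if $p+\frac32a>2$. Under Slater's
condition, $p+2a>2$ is enough.
\item If $p+\frac32a<2$, there are a problem satisfying Assumptions
\ref{as:first}--\ref{as:last} and a run whose primal sequence does not converge.
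\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $e_k(p-1)\lesssim k^{1-p}\|r_{k+1}\|$. By Lemma~\ref{lem:basic}, this
is $O(k^{-\omega-(p+3a/2-2)})$ in general, and
$O(k^{-\omega-(p+2a-2)}(1+g_k))$ under Slater's condition. Apply
Lemma~\ref{lem:length}.

(b) Choose $\gamma\in(0,1)$ with $p+a+a/(2-\gamma)<2$. Let $X$ be the set of
$(u,z)\in\mathbb C\times\R$ with $u=te^{i\phi}$, $0\le t\le1$, $|\phi|\le\frac12$
and $|z|\le\frac14$. On $X$ define
\[
F(u,z)=-\varepsilon\,t^\gamma\cos^{\gamma/2}(2\phi-2z),\qquad
h=F+\frac L2z^2,
\]
and let $f=-\frac L2z^2$, $A(u,z)=\sigma u$ and $b=0$.

We check that $h$ is convex for small $\varepsilon>0$. We have
$F(u,z)=\varepsilon F_0(e^{-iz}u)$, where
$F_0(u)=-((u_1+u_2)(u_1-u_2))^{\gamma/2}$. The function $F_0$ is homogeneous of
degree $\gamma$ and has a positive definite Hessian on the cone $|\arg u|<\pi/4$.
On $X$ we have $|\phi-z|\le\frac34<\frac\pi4$. So for $t>0$ the Hessian of $h$
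has blocks $h_{uu}\succeq c_0\varepsilon t^{\gamma-2}I$,
$h_{uz}=O(\varepsilon t^{\gamma-1})$ and $h_{zz}=L+O(\varepsilon t^\gamma)$, with
$c_0>0$. The Schur complement is $L+O(\varepsilon)>0$. As $h$ is continuous on
$X$, it is closed and convex.

Let $\delta'=\delta/(3(p-1))$ and $\mu^\pm(s)=\pm i\delta's^{1-p}$. We claim that
any run with $\mu_k=\mu^\pm(k)$ for all large $k$ has $z_k=\mp\frac14$ infinitely
often.

Repeat the proof of Lemma~\ref{lem:family} with $\mu$ tied to $\mu^\pm(s)$, and
with $\xi=x$, $N=\|q\|$ and $D=\frac a2\rho s^a\|r\|^2+s\ip{(\mu^\pm)'(s)}{r}$.
It shows that $k^{-p}$ is an error sequence. By Lemma~\ref{lem:capture} with
$\beta=\omega$, we have $\|q_k\|\lesssim k^{-\omega}$ along a subsequence.

For large $k$ in this subsequence, write $x_{k+1}=(u,z)$ with $u=te^{i\phi}$.
Then $t>0$, because $h$ has no subgradient where $u=0$. Also $t\to0$ by
Lemma~\ref{lem:basic}(c). The radial component of $q_k$ gives
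\[
\rho_k\sigma^2t=\varepsilon\gamma t^{\gamma-1}\cos^{\gamma/2}(2\phi-2z)+o(1),
\qquad\text{so}\qquad t\asymp k^{-a/(2-\gamma)} .
\]
If $\phi=\pm\frac12$, then $t^{-1}\partial_\phi F$ has the sign of the outward
normal and has size $t^{\gamma-1}\to\infty$. This is incompatible with $q_k\to0$,
so $|\phi|<\frac12$.

The direction $(iu,1)$ annihilates the derivatives of $F$ and of $|u|^2$. Pairing
it with $q_k$ gives
\[
\pm\sigma\delta'k^{1-p}\,t\cos\phi+n_k=O(k^{-\omega}),
\]
where $n_k$ is normal to $[-\frac14,\frac14]$ at $z$ and the sign is that of
$\mu^\pm$. By the choice of $\gamma$, the first term dominates the right side.
Hence $n_k\ne0$ has the opposite sign, and $z=\mp\frac14$. This proves the claim.

The steps along $\mu^\pm$ have length at most $\delta_k/3$. Moreover
$\sum_{j\ge k}\delta_j\ge3\delta'k^{1-p}$, so from any index a run can pass from
one of the two curves to the other in finitely many steps. Follow $\mu^+$ until
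$z_k=-\frac14$, pass to $\mu^-$ and follow it until $z_k=\frac14$, and repeat.
Each stage ends by the claim, and the resulting sequence does not converge.
\end{proof}

\section{Conclusions}
Summable dual steps bound the multiplier, but they can still keep the primal
iterates moving forever. For the false-penalty rule with power-law schedules,
convergence to a stationary point on all definable problems is equivalent to
$\rho_k\to\infty$ together with $\sum_k\sqrt{\delta_k}/\rho_k<\infty$. Kim's
normalization attains, without any constraint qualification, the threshold that
arbitrary dual steps attain under Slater's condition.

Several points remain open. We do not prove that $\{\lambda_k\}$ converges when
the KKT multiplier is not unique. Theorem~\ref{thm:circle} produces one
nonconvergent orbit and does not say how large the set of such initializations
is. We have also not treated the boundary case $p+\frac32a=2$ of
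Theorem~\ref{thm:free}, or penalties that are not power laws.

\end{document}
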